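# Lossless Functional Lagged Regression from Sparse Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the regressor curves of a functional lagged regression are observed sparsely, even an oracle who knows the model pays twice: the measurements are noisy, and they are few. We ask when the second cost is zero, so that for vanishing noise a few points per curve forecast the response as well as the complete curves do. We give a necessary and sufficient condition, valid for every summable filter, every regressor series with summable autocovariances, and every design that is independent and identically distributed in time. It rests on an exact variational formula for the degrees of freedom of the best linear predictor.

The mean number of measurements does not decide the question. For analytic covariances and independent locations, a Gale–Ryser majorisation between the number of measurements and the rank of the spectral density operator is sufficient, and no weaker condition on the rank is. Infinite-dimensional curves can be easier to recover than one-dimensional curves with the same harmonic eigenvalues. We also find the threshold for forecasting from the past alone.

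## 1 Introduction

The functional lagged regression model links a scalar series $\{Z_t\}$ to a stationary series of curves $\{X_t\}$ through
$$Z_t=\sum_{k\in\mathbb Z}\mathcal B_kX_{t-k}+e_t .\tag{1.1}$$
Hörmann, Kidziński and Kokoszka (2015) and Pham and Panaretos (2018) studied it for completely observed curves. Rubín and Panaretos (2020a) treated the case where one only records
$$Y_{tj}=X_t(x_{tj})+\epsilon_{tj},\qquad j=1,\dots,N_t,\tag{1.2}$$
at a few random locations. They forecast the response by best linear prediction, and they compare their forecasts with those of an oracle who knows the filter and the dynamics.

The oracle's own error comes partly from the noise and partly from the sparsity. The purpose of this paper is to determine *when the part due to sparsity vanishes*. For independent infinite-dimensional curves, finitely many values cannot determine a curve. In a time series, however, every curve borrows from infinitely many measurements on the others.

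A first guess comes from sampling theory. A series whose spectral density operator has rank $r(\omega)$ carries $\bar r=(2\pi)^{-1}\int r(\omega)\,d\omega$ unknowns per unit time, so one expects the threshold $\mathbb EN_t\ge\bar r$. This guess is wrong. Section 4 exhibits two series with identical harmonic eigenvalues, sampled by the same design. Every filter is lossless for the first, and only filters with zero output are lossless for the second. The correct criterion, Theorem 2, compares equations with unknowns separately for each stationary component of the regressor, as in the transversal theorem of Rado (1942).

Our approach has two steps. First, if no fixed random variable is predicted almost perfectly, independence of the design in time forces the degrees of freedom to equal the rank per curve of finite covariance matrices. Second, we reach that situation by applying a time-invariant filter to the regressor. The kernel of this filter is a nearly optimal component in the variational formula. The second step is an operator-valued relative of the leverage-reducing reweighting of Cohen et al. (2015), and our iteration is modelled on the regularised scatter iteration of Tyler (1987) and Sun, Babu and Palomar (2014). The comparison of traces inside and outside a window is in the spirit of Landau (1967).

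Prediction of sparsely observed curves is due to Yao, Müller and Wang (2005), and to Rubín and Panaretos (2020b) for time series. Later work on regression lets the grid become dense (Hörmann and Jammoul, 2021) or concerns estimation of the slope (Yan and Yao, 2026). The closest results that we know are in sampling theory.

* Landau (1967) and, for several channels, Venkataramani and Bresler (2004) give necessary density conditions for stable sampling.
* Antezana, Carbajal and Romero (2023) give sufficient conditions for random periodic patterns, with oversampling.
* Completeness theorems for scalar signals include Seip and Ulanovskii (1997), Lyons (2003) and Ghosh (2015) for random sets, and Bertolini et al. (2026) for specially constructed ones.
* Anderson and Deistler (2008) show that generic tall *rational* transfer functions are causally invertible. Theorem 4 is an analogue for random designs that needs no rationality.

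We know of no earlier necessary and sufficient condition for a randomly sampled operator-valued spectral density.

Section 2 sets up the model, and Section 3 states the results. Section 4 gives examples and Section 5 discusses limitations. All proofs are in Appendix A.

## 2 Model and forecasting methodology

### 2.1 Functional time series regression model

Let $\mathcal H=L^2([0,1])$, complexified where needed. Write $R_h(x,y)=\mathbb E[X_h(x)X_0(y)]$, and let $\mathscr R_h$ be the corresponding operator. Let $\mathcal B_kf=\int b_kf$ with $b_k$ real. We assume the following throughout.

**(A1)** The series $\{X_t\}$ is real, centred and second-order stationary. Its paths and the kernel $R_0$ are continuous.

**(A2)** $\sum_h\|\mathscr R_h\|_1<\infty$, where $\|\cdot\|_1$ is the nuclear norm.

**(A3)** $\sum_k\|b_k\|<\infty$.

**(B1)** The designs $\mathbf x_t=(N_t;x_{t1},\dots,x_{tN_t})$, $t\in\mathbb Z$, are independent and identically distributed, and $\nu=\mathbb EN<\infty$, where $N=N_0$.

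The errors $\{\epsilon_{tj}\}$ and $\{e_t\}$ are centred i.i.d. families with finite variances, and $\operatorname{Var}\epsilon_{tj}=\sigma^2>0$. The regressor, the design and the two error families are mutually independent. Assumption (B1) allows unobserved curves, fixed grids, and any dependence among the locations on one curve.

### 2.2 Spectral analysis and components

Put
$$\mathscr F_\omega=\frac1{2\pi}\sum_h\mathscr R_he^{-ih\omega},\qquad r(\omega)=\operatorname{rank}\mathscr F_\omega,\qquad \bar r=\frac1{2\pi}\int_{-\pi}^{\pi}r(\omega)\,d\omega\in[0,\infty].$$
For $\Lambda\subset\mathbb Z$, let $\mathcal X_\Lambda$ be the complex span of $\{X_t(x):t\in\Lambda,\ x\in[0,1]\}$, closed in mean square. Write $\mathcal X_t=\mathcal X_{\{t\}}$ and $\mathcal L=\mathcal X_{\mathbb Z}$. The isometry
$$\int X_tf\ \longmapsto\ \big(\omega\mapsto e^{-it\omega}\mathscr F_\omega^{1/2}f\big)\tag{2.1}$$
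identifies $\mathcal L$ with a subspace of $\mathcal K=L^2([-\pi,\pi];\mathcal H)$. The time shift $S$ becomes multiplication by $e^{-i\omega}$. For a subspace $V\subset\mathcal K$, we write $P_V$ for the projection onto its closure, and $P_V^\perp=\mathcal I-P_V$.

A *component* is a closed subspace $U\subset\mathcal L$ with $SU=U$. We use the classical description of such spaces (Helson, 1964; Bownik, 2000). There are closed subspaces $U_\omega\subset\mathcal H$, the fibres, such that $(P_Uu)(\omega)=P_{U_\omega}u(\omega)$ almost everywhere. If $U$ is generated by the shifts of $u_1,u_2,\dots$, then $U_\omega$ is almost everywhere the closed span of the $u_i(\omega)$. The *mean rank* of $U$ is
$$\delta(U)=\frac1{2\pi}\int_{-\pi}^\pi\dim U_\omega\,d\omega .$$
In particular $\delta(\mathcal L)=\bar r$.

Given the design, let $M_\Lambda\subset\mathcal X_\Lambda$ be the closed span of $\{X_t(x_{tj}):t\in\Lambda,\ j\le N_t\}$, and let $M=M_{\mathbb Z}$. Define
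$$\rho(U)=\lim_{T\to\infty}\frac1T\,\mathbb E\dim P_U^\perp M_{[1,T]}\ \in[0,\nu].$$
The limit exists by subadditivity. The dimension here is the rank of a finite matrix, namely the covariance matrix of the sampled values after $U$ has been regressed out. Finally, for a component $V$, put
$$d(V)=\inf\{\delta(U)+\rho(U):\ U\supset V\text{ a component}\},\qquad d=d(\{0\}).\tag{2.2}$$

### 2.3 Forecasting the response process

Let $\Pi(\cdot\mid\mathbb Y_\Lambda)$ be the best linear predictor, given the design, from the measurements at times in $\Lambda$. With complete curves the forecast error is $\operatorname{Var}e_0$. The oracle's excess error is therefore
$$\Delta_{T,\sigma}(\mathcal B)=\mathbb E\big\{Z_0-\Pi(Z_0\mid\mathbb Y_{[-T,T]})\big\}^2-\operatorname{Var}e_0 .$$
Let $z=\sum_k\mathcal B_kX_{-k}$, and let $V_{\mathcal B}$ be the component generated by $z$.

**Proposition 1.**

(i) *As $T\to\infty$ and $\sigma\to0$ in any manner, $\Delta_{T,\sigma}(\mathcal B)$ tends to $\Delta(\mathcal B)=\mathbb E\|P_M^\perp z\|^2$.*

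(ii) *There is a largest component $U_*$ that is almost surely contained in $M$. We have $\Delta(\mathcal B)=0$ if and only if $V_{\mathcal B}\subset U_*$.*

(iii) *Replace $X_t$ by $X_t+\varepsilon X_t'$, where $X'$ satisfies the assumptions on the regressor and is uncorrelated with $X$. As $T\to\infty$ and then $(\varepsilon,\sigma)\to0$, the excess error tends to the same $\Delta(\mathcal B)$.*

We call the filter *lossless* if $\Delta(\mathcal B)=0$. All filters are lossless exactly when $U_*=\mathcal L$, that is, when the noiseless measurements determine every curve. By (iii), results for spectral densities of finite rank also describe full-rank series that are close to them.

## 3 Asymptotic results

Let $\Sigma_T$ be the matrix with entries $R_{t-s}(x_{tj},x_{sk})$, $1\le s,t\le T$. The oracle maps the data to their fitted values by the matrix $\Sigma_T(\Sigma_T+\sigma^2I)^{-1}$. Its degrees of freedom per curve are
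$$\mathrm{df}_{T,\sigma}=\frac1T\,\mathbb E\operatorname{tr}\{\Sigma_T(\Sigma_T+\sigma^2I)^{-1}\}.$$
Letting $\sigma\to0$ first and then $T\to\infty$ gives $\rho(\{0\})$. In the other order the limit can be smaller.

**Theorem 1.** *Under (A1), (A2) and (B1),*
$$\lim_{\sigma\to0}\lim_{T\to\infty}\mathrm{df}_{T,\sigma}=d=\inf_U\{\delta(U)+\rho(U)\}.$$

The same formula answers our question.

**Theorem 2.** *Under (A1)–(A3) and (B1), a filter is lossless if and only if $d(V_{\mathcal B})=d$. All filters are lossless if and only if*
$$\rho(U)\ge\delta(\mathcal L\ominus U)\qquad\text{for every component }U.\tag{3.1}$$

In words, the samples of each component must supply, per curve, at least as many linearly independent equations as that component has unknowns. Equality is allowed.

We now evaluate the criterion for independent locations, as in Rubín and Panaretos (2020a).

**(B2)** Given $N_t$, the locations are independent with a fixed density $g$.

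Their identifiability condition is the following.

**(C)** $\ker\mathscr F_\omega=\{0\}$ for all $\omega$.

**Proposition 2.** *Under (A1)–(A3), (B1), (B2) and (C), we have $d=\nu$, and no non-zero filter is lossless.*

Exact losslessness thus requires a singular spectral density. Singular densities arise whenever the innovations have finite rank, as in the simulation models of Rubín and Panaretos (2020a). We drop (C) and assume unique continuation instead.

**(U)** For every $u\in\mathcal L$, the function $x\mapsto\mathbb E[X_0(x)\bar u]$ either vanishes identically or is non-zero almost everywhere.

This holds if $R_0$ is real analytic near $[0,1]^2$. Indeed, the $k$-th mean-square derivative of $X_0(x)$ then has squared norm $\partial_x^k\partial_y^kR_0(x,x)\le C^{k+1}(k!)^2$, so the functions in (U) are analytic.

Let $m_j=(2\pi)^{-1}\operatorname{Leb}\{\omega:r(\omega)\ge j\}$. For $s\in\{0,1,\dots,\infty\}$, define
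$$\Gamma(s)=\sum_{1\le j\le s}\mathbb P(N\ge j)+\sum_{j>s}m_j .$$
Thus $\Gamma(0)=\bar r$ and $\Gamma(\infty)=\nu$. The minimum of $\Gamma$ is attained, and we let $s_*$ be its smallest minimiser.

**Theorem 3.** *Assume (A1)–(A3), (B1), (B2) and (U).*

(i) *We have $\Gamma(s_*)\le d\le\min(\nu,\bar r)$.*

(ii) *Suppose that $N$ is constant, or that $\dim P_W\mathcal X_0=\infty$ for every non-zero component $W$. Then $d=\min(\nu,\bar r)$. If $\nu\ge\bar r$, every filter is lossless. If $\nu<\bar r$, only filters with $z=0$ are.*

(iii) *Suppose that $\bar r<\infty$ and that the harmonic eigenfunctions do not depend on the frequency:*
$$\mathscr F_\omega=\sum_j\lambda_j^\omega\,\varphi_j\otimes\varphi_j,\qquad\lambda_1^\omega\ge\lambda_2^\omega\ge\cdots.$$
*Then $d=\Gamma(s_*)$. A filter with transfer function $\mathscr B_\omega=\sum_k\mathcal B_ke^{-ik\omega}$ is lossless if and only if $\lambda_j^\omega\,\mathscr B_\omega\varphi_j=0$ for all $j\le s_*$ and almost all $\omega$.*

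In (iii) it is the *leading* principal components that cannot be recovered exactly. The theorem also yields the best possible condition in terms of the rank.

**Corollary 1.** *Under the assumptions of Theorem 3, every filter is lossless if*
$$\mathbb E\min(N,s)\ \ge\ \frac1{2\pi}\int_{-\pi}^\pi\min\{r(\omega),s\}\,d\omega\qquad\text{for all }s=1,2,\dots\tag{3.2}$$
*If (3.2) fails, then some series satisfying the same assumptions, with the same rank function, has a filter that is not lossless.*

Condition (3.2) has the form of the criterion of Gale (1957) and Ryser (1957) for zero–one matrices with prescribed margins. Here it compares a distribution over time with a distribution over frequency.

So far the oracle has used measurements on both sides of time zero. To forecast from the past alone, suppose that the series is purely non-deterministic, meaning $\bigcap_t\mathcal X_{(-\infty,t]}=\{0\}$. Let $q=\dim(\mathcal X_{(-\infty,0]}\ominus\mathcal X_{(-\infty,-1]})$ be its innovation rank.

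**Theorem 4.** *Under the assumptions of Theorem 3, let the series be purely non-deterministic with $q<\infty$.*

(i) *If $N\ge q$ almost surely and $\mathbb P(N>q)>0$, then $M_{(-\infty,0]}=\mathcal X_{(-\infty,0]}$ almost surely. Hence, for every filter and horizon $h$, the mean square error of $\Pi(Z_h\mid\mathbb Y_{[-T,0]})$ tends, as $T\to\infty$ and $\sigma\to0$, to that of the best linear forecast from the complete curves $X_t$, $t\le0$.*

(ii) *If $\mathbb P(N<q)>0$, both conclusions fail.*

In the remaining case $N\equiv q$, either outcome can occur; see Section 4.4.

## 4 Examples

In this section $\{\eta_t\}$ is scalar standard Gaussian white noise, and (B2) holds.

### 4.1 The harmonic eigenvalues do not decide

Let
$$X_t(x)=\tfrac x2X_{t-1}(x)+\eta_t=\sum_{h\ge0}(x/2)^h\eta_{t-h}.$$
Then $R_0(x,y)=(1-xy/4)^{-1}$ is analytic and $r\equiv1$. Differentiating at $x=0$ shows that $\mathcal X_0$ contains $\eta_0,\eta_{-1},\dots$. For a non-zero component $W$ we have $P_W\eta_0\neq0$. The shifts of this vector are linearly independent, because a non-zero trigonometric polynomial has finitely many zeros. By Theorem 3(ii), every filter is lossless as soon as $\nu\ge1$, however many curves go unobserved.

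Now take curves that are constant in $x$, with scalar spectral density equal to the trace of the preceding $\mathscr F_\omega$. The harmonic eigenvalues are unchanged. If $\mathbb P(N=0)>0$, then $s_*=1$, and by Theorem 3(iii) only filters with $z=0$ are lossless. For Poisson counts with mean at least one, the infinite-dimensional curves are recovered exactly and the one-dimensional curves are not.

### 4.2 Intermediate cases

In Theorem 3(iii), take real eigenfunctions and Poisson counts. Let $r=2$ on a fraction $m_2\in(0,1)$ of the frequencies and $r=1$ elsewhere. The single-lag filter $b_0=\varphi_1$ is never lossless. The filter $b_0=\varphi_2$ is lossless exactly when $\mathbb P(N\ge2)\ge m_2$.

Both bounds in Theorem 3(i) can be strict. Let $X_t(x)=\eta_t+x\eta_{t-1}$, and let $N$ be $0$ or $2$ with equal probability. Then $M$ is spanned by those $\eta_t$ with $N_t+N_{t+1}>0$. So $d=3/4$, while the bounds are $1/2$ and $1$.

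### 4.3 The simulation models of Rubín and Panaretos

The FAR(1) and FMA(4) models of Rubín and Panaretos (2020a) have innovations in a ten-dimensional trigonometric space. Their curves lie in a finite-dimensional space of analytic functions, so (U) holds and $q=\bar r\le10$. Exactly ten random points per curve therefore make every filter lossless, and eleven do so from the past alone.

Their design instead draws $N$ uniformly from $\{0,\dots,N^{max}\}$. Choose $v\ne0$ in the innovation space orthogonal to $\sin x$ and $\cos x$. All their autoregressive and moving average operators annihilate $v$. Hence a suitable score $u$ of the innovation entering $X_0$ has $\mathbb E[X_0u]=v$ and $\mathbb E[X_tu]=0$ for $t\neq0$. On the event $N_0=0$ we have $u\perp M$. No filter with $\int b_0v\ne0$ is then lossless, however large $N^{max}$ is.

### 4.4 The critical case of Theorem 4

Let $X_t(x)=\eta_t+c(1+x)\eta_{t-1}$ and $N\equiv q=1$. A vector $\sum_{t\le0}u_t\eta_t$ is orthogonal to $M_{(-\infty,0]}$ exactly when $u_{t-1}=-u_t/\{c(1+x_{t1})\}$ for all $t\le0$. A non-zero square-summable solution exists for $c=2$ and does not exist for $c=1/4$. Two-sided recovery holds in both cases, by Theorem 3(ii).

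## 5 Discussion of the sampling design

Varying the locations matters. On a fixed grid of $n$ points, $M$ is a component with fibres of dimension at most $n$, so recovery requires $n\ge\operatorname{ess\,sup}r$. Under (U), fresh random locations require only $n\ge\bar r$. If $r=10$ on a tenth of the frequencies and $r=0$ elsewhere, one random point achieves what nine fixed points cannot.

Independence in (B1) cannot be weakened to stationarity and ergodicity. Take curves constant in $x$, with a $\pi$-periodic spectral density that is positive on half of the frequencies. Observe every second curve once, with random parity. Then $\rho(U)=1/2$ for all $U\ne\mathcal L$, so (3.1) holds. Yet the unobserved curves are uncorrelated with the data.

Our results concern the oracle and the limit $\sigma\to0$. They give no rate in $\sigma$, and they do not address estimation of the dynamics. Exact recovery should not be confused with stable sampling, which can fail for random locations (Bass and Gröchenig, 2007).

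## Appendix A: Proofs of formal statements

Below, $\mathbb E$ averages over the design $\mathbf x=(\mathbf x_t)$ only. Each $X_t(x_{tj})$ is regarded as a random vector in the fixed Hilbert space $\mathcal K$. We write $\|\cdot\|_2$ for the Hilbert–Schmidt norm.

### A.1 Proof of Proposition 1

For finite $\Lambda$, put
$$G_\Lambda=\sum_{t\in\Lambda}\sum_{j\le N_t}X_t(x_{tj})\otimes X_t(x_{tj}),\qquad Q_{\Lambda,\sigma}=\mathcal I-(\mathcal I+\sigma^{-2}G_\Lambda)^{-1}.$$
The formula for the best linear predictor gives
$$\Delta_{T,\sigma}(\mathcal B)=\mathbb E\langle(\mathcal I-Q_{[-T,T],\sigma})z,z\rangle .$$
The operator $Q_{\Lambda,\sigma}$ increases with $\Lambda$, and it increases to $P_{M_\Lambda}$ as $\sigma\downarrow0$. Since $P_{M_\Lambda}\uparrow P_M$ as $\Lambda\uparrow\mathbb Z$, part (i) follows. The same argument applies to the windows $[-T,0]$.

For (ii), let $U_*=\{u\in\mathcal L:u\in M\text{ a.s.}\}$. This is a closed subspace. It is shift invariant by stationarity of the design, and it is almost surely contained in $M$ by separability. By (i), $\Delta(\mathcal B)=0$ means $z\in U_*$.

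For (iii), let $z'=\sum_k\mathcal B_kX'_{-k}$. A predictor with weights $w$ has conditional excess error
$$\Big\|z-\sum w_{tj}X_t(x_{tj})\Big\|^2+\varepsilon^2\Big\|z'-\sum w_{tj}X'_t(x_{tj})\Big\|^2+\sigma^2|w|^2 .$$
The first term has expectation at least $\Delta(\mathcal B)$. Conversely, use the weights that are optimal for $\varepsilon=0$ and some fixed $T_0,\sigma_0$. They satisfy $\sigma_0^2|w|^2\le\|z\|^2$, so the middle term has expectation $O(\varepsilon^2)$ by Cauchy–Schwarz and $\nu<\infty$. The upper limit is thus at most $\Delta_{T_0,\sigma_0}(\mathcal B)$, and (i) completes the proof. ∎

### A.2 Auxiliary lemmas

We use the trace per unit time that is standard for random operators (Lenz, Peyerimhoff and Veselić, 2007), and we verify the properties needed.

Let $(\theta\mathbf x)_t=\mathbf x_{t-1}$. A uniformly bounded, weakly measurable random operator $A$ on $\mathcal K$ is *covariant* if $A(\theta\mathbf x)=SA(\mathbf x)S^*$. A deterministic covariant operator is called a *multiplier*. If $A$ is covariant, then $\mathbb EA$ is a multiplier. If $a$ is a multiplier, then $P_{aM}$ is covariant; it is measurable because it is a monotone limit as in A.1.

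Let $J_t$ be the projection onto $\{e^{-it\omega}f:f\in\mathcal H\}$. Then $\sum_tJ_t=\mathcal I$ and $SJ_tS^*=J_{t+1}$. For covariant $A\ge0$, define
$$\operatorname{Tr}A=\mathbb E\operatorname{tr}(J_0AJ_0)\in[0,\infty].$$
This functional is additive and continuous along increasing limits, and $\operatorname{Tr}\mathbb EA=\operatorname{Tr}A$. By covariance, $J_0$ may be replaced by any $J_t$, so $\operatorname{Tr}A=0$ forces $A=0$ almost surely. For every covariant $A$,
$$\operatorname{Tr}A^*A=\sum_t\mathbb E\|J_tAJ_0\|_2^2=\sum_t\mathbb E\|J_0AJ_{-t}\|_2^2=\operatorname{Tr}AA^*.\tag{A.1}$$
The fibre description shows that $\operatorname{Tr}P_U=\delta(U)$ for every component $U$.

**Lemma 1.** *Let $0\le K_\Lambda\le\mathcal I$ be random operators indexed by finite intervals. Suppose that they increase with $\Lambda$ to $K$, and that $K_{\Lambda+1}(\theta\mathbf x)=SK_\Lambda(\mathbf x)S^*$. Then*
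$$\frac1T\sum_{t=1}^T\mathbb E\operatorname{tr}(J_tK_{[1,T]}J_t)\longrightarrow\operatorname{Tr}K .$$

*Proof.* The $t$-th term equals $\mathbb E\operatorname{tr}(J_0K_{[1-t,T-t]}J_0)$, which is at most $\operatorname{Tr}K$. For $m<t\le T-m$ it is at least $\mathbb E\operatorname{tr}(J_0K_{[-m,m]}J_0)$. Let $T\to\infty$ and then $m\to\infty$. ∎

The next lemma is where independence in time enters.

**Lemma 2.** *Let $a$ be a multiplier, $U=\mathcal L\cap\ker a$ and $P=P_{aM}$. Then $\operatorname{Tr}P\le\rho(U)$. Equality holds if $\|\mathbb EP\|<1$.*

*Proof.* Let $P_T$ be the projection onto $aM_{[1,T]}$. The maps $a$ and $P_U^\perp$ have the same kernel on $\mathcal L$, so
$$\mathbb E\dim P_U^\perp M_{[1,T]}=\mathbb E\operatorname{tr}P_T=\sum_{t\in[1,T]}\mathbb E\|J_tP_T\|_2^2+\sum_{t\notin[1,T]}\mathbb E\|J_tP_T\|_2^2.\tag{A.2}$$
By Lemma 1, the first sum divided by $T$ tends to $\operatorname{Tr}P$. This proves the inequality, and in particular $\operatorname{Tr}P\le\nu$.

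Suppose now that $\|\mathbb EP\|<1$. We must show that the second sum is $o(T)$. Define the covariant operator
$$D=(\mathcal I-\mathbb EP)^{-1}(P-\mathbb EP).$$
It satisfies $\mathbb ED=0$ and $DP=P$. With $c=(1-\|\mathbb EP\|)^{-2}$, identity (A.1) gives
$$\mathbb E\|J_0D\|_2^2=\operatorname{Tr}D^*D\le c\operatorname{Tr}(P-\mathbb EP)^2=c\operatorname{Tr}\{\mathbb EP-(\mathbb EP)^2\}\le c\nu .$$
So $\zeta=J_0D$ is a centred, square-integrable random element of the Hilbert–Schmidt class.

Write $\mathbb E_\Lambda$ for conditional expectation given $(\mathbf x_s)_{s\in\Lambda}$. We have $DP_T=P_T$, and $P_T$ depends only on the design in $[1,T]$. Hence $J_tP_T=\mathbb E_{[1,T]}[J_tD]\,P_T$, and by covariance
$$\mathbb E\|J_tP_T\|_2^2\le\mathbb E\big\|\mathbb E_{[1-t,T-t]}\zeta\big\|_2^2 .$$
As $t$ runs over the complement of $[1,T]$, the window $[1-t,T-t]$ runs over all intervals of $T$ integers that avoid $0$. Those to the right of $0$ are
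$$\Lambda_{k,l}=[k+lT,\ k+(l+1)T-1],\qquad 1\le k\le T,\quad l\ge0 .$$
For fixed $k$, these intervals are disjoint subsets of $\{s:|s|\ge k\}$. By independence, centred functions of the designs in disjoint intervals are orthogonal. Bessel's inequality therefore gives
$$\sum_{l\ge0}\mathbb E\|\mathbb E_{\Lambda_{k,l}}\zeta\|_2^2\le\gamma_k:=\mathbb E\|\mathbb E_{\{|s|\ge k\}}\zeta\|_2^2 .$$
The intervals to the left of $0$ are treated in the same way. So the second sum in (A.2) is at most $2\sum_{k=1}^T\gamma_k$. Backward martingale convergence and Kolmogorov's zero–one law give $\gamma_k\to\|\mathbb E\zeta\|_2^2=0$. ∎

The condition $\|\mathbb EP\|<1$ can always be arranged, at an arbitrarily small cost.

**Lemma 3.** *Let $P$ be a covariant projection with range $M'$ and $\operatorname{Tr}P<\infty$, and let $\kappa>1$. There is a multiplier $0\le a\le\mathcal I$ such that*
$$\|\mathbb EP_{aM'}\|\le1/\kappa,\qquad \operatorname{Tr}P_{\ker a}+\operatorname{Tr}P_{aM'}\le\kappa\operatorname{Tr}P .$$

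*Proof.* For a positive, boundedly invertible multiplier $A$, let $\Psi(A)$ be the inverse of $PAP$ on $M'$, extended by zero on the orthogonal complement. It is covariant, and
$$\Psi(A)^{1/2}A\,\Psi(A)^{1/2}=P,\qquad\langle\Psi(A)u,u\rangle=\sup_{m\in M'}\{2\operatorname{Re}\langle u,m\rangle-\langle Am,m\rangle\}.\tag{A.3}$$
Define
$$A_0=\mathcal I,\qquad\Psi_k=\Psi(A_k),\qquad A_{k+1}=(\mathcal I+\kappa\,\mathbb E\Psi_k)^{-1}.$$
Each $A_k$ is a positive, boundedly invertible multiplier. Both $\Psi$ and inversion reverse order, and $A_1\le A_0$. By induction the $A_k$ decrease. Write their strong limit as $a^2$, where $0\le a\le\mathcal I$ is a multiplier.

The recursion gives $\mathcal I-A_{k+1}=\kappa\,\mathbb E[A_{k+1}^{1/2}\Psi_kA_{k+1}^{1/2}]$. By (A.1) and (A.3),
$$\operatorname{Tr}(\mathcal I-A_{k+1})=\kappa\operatorname{Tr}(\Psi_k^{1/2}A_{k+1}\Psi_k^{1/2})\le\kappa\operatorname{Tr}(\Psi_k^{1/2}A_k\Psi_k^{1/2})=\kappa\operatorname{Tr}P .$$
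Passing to the increasing limit,
$$\operatorname{Tr}(\mathcal I-a^2)\le\kappa\operatorname{Tr}P.\tag{A.4}$$

Next, $a^2\le A_{k+1}$ implies $\|aA_{k+1}^{-1/2}\|\le1$. Thus $aA_{k+1}^{-1}a$ is a positive contraction that vanishes on $\ker a$, and so
$$a^2+\kappa\,\mathbb E[a\Psi_ka]=aA_{k+1}^{-1}a\le\mathcal I-P_{\ker a}.$$
Interchanging the suprema over $k$ and $m$ in (A.3), we find
$$\langle a\Psi_kau,u\rangle\ \uparrow\ \sup_{m\in M'}\{2\operatorname{Re}\langle u,am\rangle-\|am\|^2\}=\|P_{aM'}u\|^2 .$$
Monotone convergence now yields
$$P_{\ker a}+\kappa\,\mathbb EP_{aM'}\le\mathcal I-a^2 .$$
This gives the first claim. Taking $\operatorname{Tr}$ and using (A.4) gives the second. ∎

### A.3 Proofs of Theorems 1 and 2

We first show that, for every component $V$,
$$\operatorname{Tr}P_{V+M}=d(V).\tag{A.5}$$
For any component $U$, we have $P_{U+M}=P_U+P_{P_U^\perp M}$. If $U\supset V$, Lemma 2 with $a=P_U^\perp$ gives
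$$\operatorname{Tr}P_{V+M}\le\operatorname{Tr}P_{U+M}\le\delta(U)+\rho(U).$$

For the converse, let $M'$ be the closure of $P_V^\perp M$, so that $\operatorname{Tr}P_{M'}\le\nu$. Take $a$ from Lemma 3 and put $U=\mathcal L\cap\ker(aP_V^\perp)$. This component contains $V$, and $U\ominus V\subset\ker a$. The equality case of Lemma 2, applied to the multiplier $aP_V^\perp$, gives $\rho(U)=\operatorname{Tr}P_{aM'}$. Hence
$$\delta(U)+\rho(U)\le\delta(V)+\operatorname{Tr}P_{\ker a}+\operatorname{Tr}P_{aM'}\le\delta(V)+\kappa\operatorname{Tr}P_{M'} .$$
Letting $\kappa\downarrow1$ proves (A.5). In particular $d=\operatorname{Tr}P_M\le\nu$.

*Proof of Theorem 1.* The matrix $\Sigma_T$ and the operator $G_{[1,T]}$ have the same non-zero eigenvalues. Therefore
$$T\,\mathrm{df}_{T,\sigma}=\sum_{t\in\mathbb Z}\mathbb E\operatorname{tr}(J_tQ_{[1,T],\sigma}J_t).$$
Put $c_h=\mathbb E\operatorname{tr}(J_hG_{\{0\}}J_h)$, so that $\sum_hc_h\le\nu\sup_xR_0(x,x)<\infty$. Since $Q_{\Lambda,\sigma}\le\sigma^{-2}G_\Lambda$, the terms with $t\notin[1,T]$ contribute at most
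$$\sigma^{-2}\sum_h\min(|h|,T)\,c_h=o(T).$$
By Lemma 1, $\mathrm{df}_{T,\sigma}\to\operatorname{Tr}Q_\sigma$, where $Q_\sigma$ is the increasing limit of $Q_{\Lambda,\sigma}$ over $\Lambda$. As $\sigma\downarrow0$ we have $Q_\sigma\uparrow P_M$, and so $\operatorname{Tr}Q_\sigma\uparrow d$. ∎

*Proof of Theorem 2.* By (A.5) and $d<\infty$, we have $d(V)-d=\operatorname{Tr}(P_{V+M}-P_M)$. Therefore
$$V\subset U_*\iff d(V)=d.\tag{A.6}$$
With Proposition 1, this proves the first assertion. Since $d(\mathcal L)=\bar r$, all filters are lossless if and only if $d=\bar r$.

If $d=\bar r$, then $\bar r$ is finite and $\delta(U)+\rho(U)\ge\bar r$ for every $U$, which is (3.1). Conversely, (3.1) gives $d\ge\bar r$, while $d\le d(\mathcal L)=\bar r$ always holds. ∎

### A.4 Proof of Proposition 2

Let $\delta(U)<\infty$, and let $C\subset\mathcal L$ be the sum of $U$ and a finite-dimensional space. Suppose that $B=\{x:X_t(x)\in C\}$ has positive measure. Then $\int X_tf\in C$ for all $f\in L^2(B)$. Apply (2.1) to a countable dense set of such $f$. It follows that $\mathscr F_\omega^{1/2}L^2(B)$ is finite-dimensional for almost every $\omega$, which contradicts (C).

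So $B$ is a null set. By (B2), each new sample is almost surely outside the span of $U$ and any finite number of earlier samples. Thus $\rho(U)=\nu$ whenever $\delta(U)<\infty$, and $d(V)=\delta(V)+\nu$ for all $V$. By (A.6), $U_*=\{0\}$.

Finally, $z$ corresponds under (2.1) to $\mathscr F_\omega^{1/2}\sum_kb_ke^{ik\omega}$. Under (C), this vanishes only for the zero filter. ∎

### A.5 Proofs of Theorem 3 and Corollary 1

We assume (B2) and (U) from now on.

**Lemma 4.** *Let $C\subset\mathcal L$ be a closed subspace determined by the designs before time $t$. Almost surely,*
$$\dim P_C^\perp M_{\{t\}}=\min\{N_t,\ \dim P_C^\perp\mathcal X_t\}.$$

*Proof.* Condition on the earlier designs and on $N_t$, and reveal the locations one at a time. Let $C'$ be the span of $C$ and the samples revealed so far. If $\mathcal X_t\not\subset C'$, choose $u\in\mathcal L\ominus C'$ that is not orthogonal to $\mathcal X_t$. By (U), $\langle X_t(x),u\rangle\ne0$ for almost every $x$, so the next sample is almost surely outside $C'$. The dimension therefore rises by one with each sample until $\mathcal X_t\subset C'$. ∎

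For a component $U$, put $W=\mathcal L\ominus U$. Define $s(U)=\infty$ if $P_W\mathcal X_0$ is infinite-dimensional, and $s(U)=\operatorname{ess\,sup}_\omega\dim W_\omega$ otherwise. Since $P_W\mathcal X_0$ generates $W$, the fibre description gives
$$\delta(W)\le s(U)\le\dim P_W\mathcal X_0,\qquad\delta(U)\ge\sum_{j>s(U)}m_j.\tag{A.7}$$

**Lemma 5.** *For every component $U$, we have $\rho(U)\ge\mathbb E\min\{N,s(U)\}$.*

*Proof.* With $C_t=U+M_{[1,t-1]}$,
$$\dim P_U^\perp M_{[1,T]}=\sum_{t=1}^T\dim P_{C_t}^\perp M_{\{t\}} .$$
By Lemma 4, it suffices to show that $\dim P_{C_t}^\perp\mathcal X_t\ge s:=s(U)$. If $s=\infty$, this holds because $C_t$ is a finite-dimensional extension of $U$.

Let $s<\infty$, and put $k_t=\dim P_W\mathcal X_{[1,t]}$ and $k_0=0$. A basis of $P_W\mathcal X_0$ contains vectors $u_1,\dots,u_s$ whose values are linearly independent on a set of frequencies of positive measure. A non-zero trigonometric polynomial has finitely many zeros, so the vectors $S^lu_i$ are linearly independent. Thus $k_t\ge st$ for all $t$.

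By stationarity, $k_t-k_{t-1}$ is the dimension of $P_W\mathcal X_0$ modulo $P_W\mathcal X_{[1-t,-1]}$. These increments are non-increasing, so each is at least $s$. Since $C_t\subset U+\mathcal X_{[1,t-1]}$, we obtain $\dim P_{C_t}^\perp\mathcal X_t\ge k_t-k_{t-1}\ge s$. ∎

*Proof of Theorem 3.* (i) By (A.7) and Lemma 5,
$$\delta(U)+\rho(U)\ge\Gamma(s(U)).\tag{A.8}$$
This gives the lower bound. The choices $U=\{0\}$ and $U=\mathcal L$ give the upper bound.

(ii) Under either hypothesis, Lemma 5 and (A.7) give $\rho(U)\ge\min\{\nu,\delta(\mathcal L\ominus U)\}$. Hence
$$d(V)\ge\min\{\delta(V)+\nu,\ \bar r\}$$
for every component $V$, and so $d=\min(\nu,\bar r)$. If $\nu\ge\bar r$, then $d(\mathcal L)=d$. If $\nu<\bar r$, then $d(V)>d$ for every $V\neq\{0\}$. Both conclusions follow from (A.6).

(iii) Let $U_s$ be the component with fibres $\operatorname{span}\{\varphi_j:s<j\le r(\omega)\}$, and let $U_\infty=\{0\}$. By (2.1), $\dim P_{U_s}^\perp\mathcal X_0\le s$, so $\rho(U_s)\le\mathbb E\min(N,s)$. Thus $d\le d(U_s)\le\Gamma(s)$. With (i), this gives $d=d(U_{s_*})=\Gamma(s_*)$, and so $U_{s_*}\subset U_*$.

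For the reverse inclusion, every component $U\supset U_*$ has $s(U)\le s_*$ by (A.7). Hence (A.6), (A.8) and Lemma 5 give
$$d=d(U_*)\ge\min_{s\le s_*}\ \max\{\Gamma(s),\ \delta(U_*)+\mathbb E\min(N,s)\}.$$
The minimum is attained, because both terms converge to their values at $\infty$ as $s\to\infty$. At a minimiser we have $\Gamma(s)\le d$, which forces $s=s_*$. Consequently
$$\delta(U_*)\le d-\mathbb E\min(N,s_*)=\delta(U_{s_*})<\infty,$$
and $U_*=U_{s_*}$.

The coordinate of $z(\omega)$ along $\varphi_j$ has modulus $(\lambda_j^\omega)^{1/2}|\mathscr B_\omega\varphi_j|$. The stated criterion is therefore the condition $z\in U_{s_*}$. ∎

*Proof of Corollary 1.* Letting $s\to\infty$ in (3.2) gives $\bar r\le\nu<\infty$. Condition (3.2) then says that $\Gamma(s)\ge\bar r$ for all $s$. So $d=\bar r$, and every filter is lossless.

For the converse, continuity of $\mathscr F_\omega$ shows that the sets $\{r\ge j\}$ are open in the circle. They are symmetric because $X$ is real. Choose smooth, even, periodic functions $0\le\chi_j\le1$ that are positive exactly on these sets. Put
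$$\lambda_j^\omega=c_j\chi_1(\omega)\cdots\chi_j(\omega),\qquad\varphi_j(x)=\sqrt2\cos(\pi jx).$$
If the constants $c_j>0$ decrease fast enough, the Gaussian series with spectral density $\sum_j\lambda_j^\omega\varphi_j\otimes\varphi_j$ satisfies (A1) and (A2), has an analytic $R_0$, and has rank function $r$. If all its filters are lossless, then $\bar r=d<\infty$. Theorem 3(iii) then gives $\Gamma(s)\ge\bar r$ for all $s$, which is (3.2). ∎

### A.6 Proof of Theorem 4

Suppose that $E_t$, $t\in\mathbb Z$, are mutually orthogonal random subspaces with $E_{t+1}(\theta\mathbf x)=SE_t(\mathbf x)$. Then
$$\operatorname{Tr}\sum_tP_{E_t}=\sum_t\mathbb E\operatorname{tr}(J_{-t}P_{E_0}J_{-t})=\mathbb E\dim E_0.\tag{A.9}$$
The innovation spaces of a purely non-deterministic series have orthogonal sum $\mathcal L$, so (A.9) gives $\bar r=q$.

(i) Take $E_t=M_{(-\infty,t]}\ominus M_{(-\infty,t-1]}$. By (A.9), $\mathbb E\dim E_0\le\bar r=q$. Put $C=M_{(-\infty,-1]}$ and $k=\dim P_C^\perp\mathcal X_0$. Since $C\subset\mathcal X_{(-\infty,-1]}$, we have $k\ge q$. Lemma 4 gives
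$$\dim E_0=\min(N_0,k)\ge q .$$
Hence $\min(N_0,k)=q$ almost surely.

Now $k$ is independent of $N_0$, and $\mathbb P(N_0>q)>0$. It follows that $k=q$ almost surely. Thus $E_0=P_C^\perp\mathcal X_0$, that is, $\mathcal X_0\subset M_{(-\infty,0]}$. By stationarity, $\mathcal X_t\subset M_{(-\infty,t]}$ for all $t$ almost surely, which proves the equality of the two pasts. The statement about forecasts follows from the monotone limit in A.1.

(ii) On the event $N_0<q$, the space $\mathcal X_{(-\infty,-1]}+M_{\{0\}}$ contains $M_{(-\infty,0]}$ but cannot contain $\mathcal X_0$. So, for some $b$ in a countable dense set of real functions, $\int X_0b\notin M_{(-\infty,0]}$ with positive probability. The single-lag filter $b_0=b$ then has a positive limiting excess error at horizon zero. ∎
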